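# Universal large deviations of quantum transport in cavities with Wigner Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a cavity whose Hamiltonian is an $M\times M$ real symmetric or complex Hermitian matrix with independent sub-Gaussian entries, for instance random signs. Ideal channels are attached to $n$ of its sites. For a Fermi energy in the bulk and $1\ll n\ll M$, we prove that the scattering matrix follows Dyson's circular ensemble on the scale of large deviations: every Lipschitz observable has the same free energy up to $o(n^2)$. For two leads with $N=n/2$ channels each, the transmission eigenvalues therefore obey the Coulomb gas large deviation principle at speed $N^2$. In particular, the joint rate function of conductance and shot noise, with its whole phase diagram, does not depend on the law of the entries. For random signs the conclusion fails when $M/N$ stays bounded.

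## Introduction

Electrons crossing a small chaotic cavity at low temperature keep their phase, and the cavity acts on them through a unitary scattering matrix $S$ [1]. When two leads with $N$ channels each are attached, $S$ has size $2N$ and its off-diagonal block $t$ describes transmission. In terms of the eigenvalues $\lambda_1,\dots,\lambda_N\in[0,1]$ of $tt^\dagger$, the conductance and the shot noise per channel are

$$G=\frac1N\sum_i\lambda_i,\qquad P=\frac1N\sum_i\lambda_i(1-\lambda_i). \tag{1}$$

The random matrix theory of transport takes $S$ from a circular ensemble [2]. This is the invariant probability measure on the set $\mathcal U_\beta$ of unitary matrices ($\beta=2$) or of symmetric unitary matrices ($\beta=1$, time-reversal symmetry). The $\lambda_i$ then form a Coulomb gas, with density proportional to

$$\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_i\lambda_i^{\beta/2-1}. \tag{2}$$

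By the standard theorem for such gases [3], the empirical measure $\rho=N^{-1}\sum_i\delta_{\lambda_i}$ satisfies a large deviation principle (LDP) with speed $\beta N^2/2$ and rate function

$$I(\rho)=-\iint\log|\lambda-\lambda'|\,d\rho(\lambda)\,d\rho(\lambda')-\log4. \tag{3}$$

Vivo, Majumdar and Bohigas minimized (3) at fixed $G$ or fixed $P$ [4]. Cunden, Facchi and Vivo fixed both [5]. They found five phases in the $(G,P)$ plane, with an exactly quadratic rate function in the central one. See [6] for a recent review.

These predictions rest on a postulate about $S$, whereas a cavity is specified by its Hamiltonian. The postulate has been justified in several ways. For a fixed number of channels it was derived from Gaussian Hamiltonians by Lewenkopf and Weidenmüller [7] and by Brouwer [8]. Fyodorov, Khoruzhenko and Nock treated other unitarily invariant Hamiltonians [9]. For Wigner Hamiltonians of size $M$ with random contacts, Erdős, Krüger and Nemish found the typical density of the $\lambda_i$ at fixed $N/M$, and recovered the minimizer of (3) as $N/M\to0$ [10].

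None of these results reaches events of probability $e^{-cN^2}$, on which the phase diagram is built. There is also reason to doubt that such events are universal. The known large deviations of Wigner matrices depend in general on the law of the entries, both for the spectral measure [11] and for the largest eigenvalue [12]. For the spectral measure in the sub-Gaussian case, see the conjecture in [13].

In this paper we show that the large deviations of transport are nevertheless universal, for sub-Gaussian entries and in the whole range $1\ll N\ll M$. To our knowledge, this had not been proved even for Gaussian Hamiltonians. The next section gives the precise statements.

## Summary of results

Fix $\beta\in\{1,2\}$. Let $\mathcal H$ be the space of $M\times M$ real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrices, with scalar product $\operatorname{Tr}XY$. We use the orthonormal basis $(\mathsf e_\alpha)$ formed by the matrix units $E_{ii}$, by $(E_{ij}+E_{ji})/\sqrt2$ and, for $\beta=2$, by $\mathrm i(E_{ij}-E_{ji})/\sqrt2$, where $i<j$. The Hamiltonian is

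$$H=\kappa\sum_\alpha x_\alpha\mathsf e_\alpha,\qquad \kappa=\sqrt{2/(\beta M)}. \tag{4}$$

The $x_\alpha$ are independent, real and centred, with $\mathbb E\,e^{x_\alpha^2/K^2}\le2$ for a fixed $K$. They have variance one whenever $\mathsf e_\alpha$ is off-diagonal. They need not have the same law, or a density.

Fix $E\in(-2,2)$ and attach a semi-infinite chain with unit hopping to each of the first $n$ sites. The effect of a chain at energy $E$ is described by

$$\sigma=-E/2+\mathrm i\gamma,\qquad\gamma=\tfrac12\sqrt{4-E^2}.$$

This is also the boundary value at $E$ of the Stieltjes transform $m(z)$ of the semicircle law, which is why the contacts are ideal. Let $W$ consist of the first $n$ columns of the identity matrix, and put $V=\sqrt{2\gamma}\,W$. The Mahaux–Weidenmüller formula [1] reads

$$R(z)=(H-z-\sigma WW^\dagger)^{-1},\qquad S(z)=1+\mathrm iV^\dagger R(z)V,\qquad S=\lim_{\eta\downarrow0}S(E+\mathrm i\eta). \tag{5}$$

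We check below that $S$ always exists and lies in $\mathcal U_\beta$.

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms. The set $\mathcal U_\beta$ carries the distance $d(U,U')=n^{-1/2}\|U-U'\|_2$.

**Theorem 1.** *Let $S$ be given by (4) and (5), and let $U$ be drawn from the circular ensemble on $\mathcal U_\beta$. Suppose that $n\to\infty$ and $M/n\to\infty$. Then, for every $\Lambda>0$,*

$$\sup_f\Big|\frac1{n^2}\log\mathbb E\,e^{n^2f(S)}-\frac1{n^2}\log\mathbb E\,e^{n^2f(U)}\Big|\longrightarrow0, \tag{6}$$

*where the supremum runs over all real functions on $\mathcal U_\beta$ that are $\Lambda$-Lipschitz for $d$.*

No invariance is asked of $f$, so the channels may be grouped into any number of leads. Tunnel barriers are covered too, provided their reflection matrices have norm bounded away from one. Indeed, they replace $S$ by a Lipschitz function of $S$, which turns the circular ensemble into the Poisson kernel [8]. For two equal ideal leads we obtain the following.

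**Theorem 2.** *Under the assumptions of Theorem 1, with $n=2N$, the measure $\rho$ satisfies the LDP with speed $\beta N^2/2$ and rate function (3). The pair $(G,P)$ satisfies the LDP with the same speed and rate function*

$$\Psi(g,p)=\inf\Big\{I(\rho):\int\lambda\,d\rho=g,\ \int\lambda(1-\lambda)\,d\rho=p\Big\}.$$

*For all real $s$ and $w$,*

$$-\lim\frac{2}{\beta N^2}\log\mathbb E\,e^{-\frac\beta2N^2(sG+wP)}=\min_{g,p}\,[\Psi(g,p)+sg+wp]=:J(s,w).$$

These are the functions $\Psi$ and $J$ studied in [5]. Their phases and transition lines are thus the same for all Hamiltonians (4). For example, $\Psi=8(g-\frac12)^2+64(p-\frac18)^2$ in the central phase. For $\frac12\le g\le\frac34$, the fraction of symmetric sign matrices whose conductance exceeds $g$ is $\exp[-4N^2(g-\frac12)^2+o(N^2)]$.

The separation between $N$ and $M$ is necessary.

**Proposition 3.** *If the $x_\alpha$ are random signs and $M/N$ stays bounded as $N\to\infty$, then the LDP of Theorem 2 is false.*

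The proof of Theorem 1 follows one idea. We find a perturbation of $H$ that multiplies $S$ by a prescribed unitary matrix, to first order. It is spread so thinly over the entries of $H$ that it only feels their first two moments, even after an exponential tilt of order $n^2$.

Invariance of the scattering matrix under such rotations goes back to Wigner, and was established for invariant Hamiltonians in [14]. Approximate integration by parts for Wigner matrices goes back to [15]. Bourgade and Huang recently used the resulting loop equations to characterize typical local statistics [16]. Our a priori bounds adapt the local law and Wegner estimate of Erdős, Schlein and Yau [17], and the treatment of nearly sparse vectors by Rudelson and Vershynin [18].

## The tilted ensemble

For a matrix $A$ we write $\operatorname{Re}A=(A+A^\dagger)/2$ and $\operatorname{Im}A=(A-A^\dagger)/2\mathrm i$. Let $z=E+\mathrm i\eta$ with $\eta>0$. From (5),

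$$\operatorname{Im}R=R^\dagger(\eta+\tfrac12VV^\dagger)R=R(\eta+\tfrac12VV^\dagger)R^\dagger,$$
$$1-S(z)^\dagger S(z)=2\eta\,V^\dagger R^\dagger RV,\qquad1-S(z)S(z)^\dagger=2\eta\,V^\dagger RR^\dagger V. \tag{7}$$

Hence $\|S(z)\|\le1$ and $\|V^\dagger RV\|\le2$. With $e_i$ the coordinate vectors, we also have

$$\|RV\|^2,\ \|V^\dagger R\|^2\le\frac1{2\eta},\qquad|V^\dagger Re_i|^2,\ |V^\dagger R^\dagger e_i|^2\le2\operatorname{Im}R_{ii}. \tag{8}$$

Let $\mathcal G(z)=(H-z)^{-1}$ be the resolvent of the closed cavity. Since $|\sigma|=1$, the Schur complement formula gives

$$S(z)=\mathcal C\big(W^\dagger\mathcal G(z)W\big),\qquad\mathcal C(\mathcal K)=\bar\sigma^2\big[1-2\mathrm i\gamma(\mathcal K-\bar\sigma)^{-1}\big]. \tag{9}$$

The matrix $\mathcal C(\mathcal K)$ is a contraction if $\operatorname{Im}\mathcal K\ge0$, and is unitary if $\mathcal K$ is Hermitian. So $S(z)$ is rational in $z$, has no real pole, and is unitary on the real axis. It is symmetric for $\beta=1$. This justifies (5).

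We use the scales

$$\varepsilon=\frac nM,\quad L=\varepsilon^{-\nu},\quad\ell=L\varepsilon,\quad\eta_1=\frac\varepsilon L,\quad\eta_0=\frac\varepsilon{L^4},\quad\psi=L^{-2/5},\quad\Delta=\varepsilon^{1/20}.$$

Here $\nu>0$ is a small absolute constant, fixed at the end of the Appendix. Subscripts $0$ and $\ell$ on $R$ and $S$ mean evaluation at $E+\mathrm i\eta_0$ and $E+\mathrm i\ell$.

Fix $a\ge1$. For an $n\times n$ matrix $\Phi$ with $\|\Phi\|\le a$, let $\mathcal F$ be either $n\operatorname{Re}\operatorname{Tr}\Phi S$ or $n\operatorname{Re}\operatorname{Tr}\Phi S_0$. The *tilted ensemble* is the probability measure $\mathbb Q\propto e^{\mathcal F}\mathbb P$, and $\langle\cdot\rangle$ denotes its average.

Clearly $|\mathcal F|\le an^2$. Changing one row and the corresponding column of $H$ changes $S(z)$, and hence $S$, by a matrix of rank at most two. It therefore changes $\mathcal F$ by at most $4an$. If $H^{(i)}$ denotes $H$ with its $i$-th row and column deleted, then for every event $A$

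$$\mathbb Q(A)\le e^{2an^2}\,\mathbb P(A), \tag{10}$$
$$\mathbb Q(A\mid H^{(i)})\le e^{4an}\,\mathbb P(A\mid H^{(i)}). \tag{11}$$

The bound (11) also holds when we condition on all the variables except one $x_\alpha$.

From now on, constants $C,c$ depend only on $E,K,a$. All estimates are uniform in $\Phi$ and hold for large $n$ and $M/n$. An event is *very likely* if its complement has $\mathbb Q$-probability $O(M^{-D})$ for every $D$. The next three lemmas hold for both choices of $\mathcal F$ and are proved in the Appendix.

The first says that the tilt is invisible at the scale $\ell$.

**Lemma 4.** *It is very likely that*

$$|M^{-1}\operatorname{Tr}R_\ell-\sigma|\le C\psi,\qquad\|S_\ell\|_2^2\le C\psi^2n, \tag{12}$$

*and that, for all $i,j$,*

$$|(R_0)_{ij}|+|(R_\ell)_{ij}|\le CL^5,\qquad\operatorname{Im}\mathcal G_{ii}(E+\mathrm i\eta_1)\le CL^2. \tag{13}$$

The second says that few states near $E$ can be localized. Put $k=\lceil\sqrt\varepsilon\,M\rceil$. Call a subspace *spread* if each of its vectors $v$ satisfies

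$$\sum_{i\in A}|v_i|^2\le C_1\Delta|v|^2\quad\text{whenever }|A|\le k,$$

where $C_1$ is a constant fixed in the proof. The coordinates of $v$ other than the $k$ largest obey $|v_i|^2\le|v|^2/k$. With $\omega(h)=\min(|h|,|h|^2)$, a vector in a spread subspace therefore satisfies

$$\sum_i\omega(v_i)^2\le C_1\Delta|v|^2+|v|^4/k. \tag{14}$$

**Lemma 5.** *It is very likely that the spectral subspace of $H$ for $[E-\Delta,E+\Delta]$ contains a spread subspace of codimension at most $n\sqrt\varepsilon$, and that the same holds for every $H^{(i)}$. For $\beta=1$ these subspaces are spanned by real vectors.*

The third allows us to move off the real axis.

**Lemma 6.** $\langle\|S-S_0\|_1\rangle=o(n)$.

Define

$$\mathcal L(\Phi)=\log\mathbb E\,e^{n\operatorname{Re}\operatorname{Tr}\Phi S},\qquad\mathcal L_0(\Phi)=\log\mathbb E\,e^{n\operatorname{Re}\operatorname{Tr}\Phi S_0}.$$

By Jensen's inequality, $\mathcal L-\mathcal L_0$ lies between the averages of $n\operatorname{Re}\operatorname{Tr}\Phi(S-S_0)$ in the two tilted ensembles. Lemma 6 then gives

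$$\mathcal L(\Phi)=\mathcal L_0(\Phi)+o(n^2). \tag{15}$$

## Rotation of the scattering matrix

In this section $\mathcal F=n\operatorname{Re}\operatorname{Tr}\Phi S_0$, and $\Phi$ is symmetric if $\beta=1$. Write $\partial_\alpha=\partial/\partial x_\alpha$. Then

$$\partial_\alpha\mathcal F=\kappa\operatorname{Re}\operatorname{Tr}\mathsf e_\alpha\Theta,\qquad\Theta=-\mathrm i n\,R_0V\Phi V^\dagger R_0. \tag{16}$$

Let $B$ be a traceless Hermitian $n\times n$ matrix with $\|B\|\le7$. We perturb $H$ in the direction

$$Y=(\ell^2-\eta_0^2)\,R_\ell VBV^\dagger R_\ell^\dagger,\qquad y_\alpha=\kappa^{-1}\operatorname{Tr}\mathsf e_\alpha Y. \tag{17}$$

The matrix $Y$ is Hermitian, has rank at most $n$, and satisfies $\|Y\|\le C\ell$ by (8).

The reason for this choice is a pair of identities. We have $R_\ell-R_0=\mathrm i(\ell-\eta_0)R_0R_\ell$ and $R_0-R_\ell^\dagger=\mathrm iR_\ell^\dagger(\ell+\eta_0+VV^\dagger)R_0$. These give

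$$V^\dagger R_0R_\ell V=\frac{S_0-S_\ell}{\ell-\eta_0},\qquad V^\dagger R_\ell^\dagger R_0V=\frac{1-S_\ell^\dagger S_0}{\ell+\eta_0}.$$

The derivative of $S_0$ in the direction $Y$ is therefore

$$-\mathrm iV^\dagger R_0YR_0V=-\mathrm i(S_0-S_\ell)\,B\,(1-S_\ell^\dagger S_0). \tag{18}$$

Since $S_\ell$ is small by (12), this is close to the infinitesimal rotation $-\mathrm iS_0B$.

For standard Gaussian $x_\alpha$, the left side of the next formula would vanish by integration by parts. The general case is proved in the Appendix.

**Lemma 7.** *Uniformly in $\Phi$ and $B$,*

$$\sum_\alpha\big\langle x_\alpha y_\alpha-\partial_\alpha y_\alpha-y_\alpha\partial_\alpha\mathcal F\big\rangle=o(n^2). \tag{19}$$

We now evaluate the three sums in (19).

*First sum.* It equals $\frac{\beta M}2\operatorname{Tr}HY$. Put $H_\circ=H-E-(\operatorname{Re}\sigma)WW^\dagger$. Then $R_\ell^\dagger H_\circ R_\ell=\operatorname{Re}R_\ell$, so $\|V^\dagger R_\ell^\dagger(H-E)R_\ell V\|\le C$. Hence

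$$\sum_\alpha x_\alpha y_\alpha=\frac{\beta ME}{2}\operatorname{Tr}Y+O(Mn\ell^2),$$

and the error is $O(n^2L^2\varepsilon)=o(n^2)$.

*Second sum.* We have $\partial_\alpha Y=-\kappa(R_\ell\mathsf e_\alpha Y+Y\mathsf e_\alpha R_\ell^\dagger)$. The sum $\sum_\alpha\mathsf e_\alpha A\mathsf e_\alpha$ equals $\operatorname{Tr}A$ for $\beta=2$ and $\frac12(\operatorname{Tr}A+A^T)$ for $\beta=1$. Since $\|R_\ell\|\,\|Y\|_1\le Cn$,

$$\sum_\alpha\partial_\alpha y_\alpha=-\beta\,(\operatorname{Re}\operatorname{Tr}R_\ell)\operatorname{Tr}Y+O(n).$$

As $\operatorname{Re}\sigma=-E/2$, the first two sums combine into

$$\sum_\alpha(x_\alpha y_\alpha-\partial_\alpha y_\alpha)=\beta M\operatorname{Re}\big(M^{-1}\operatorname{Tr}R_\ell-\sigma\big)\operatorname{Tr}Y+o(n^2). \tag{20}$$

Here we use that $B$ is traceless. By (7),

$$\operatorname{Tr}Y=\frac{\ell^2-\eta_0^2}{2\ell}\operatorname{Tr}B(1-S_\ell^\dagger S_\ell)=O(\ell\|S_\ell\|_2^2).$$

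On the event (12), the main term of (20) is thus $O(M\ell n\psi^3)=O(n^2L^{-1/5})$. Off that event it is bounded by a power of $M$. So (20) has average $o(n^2)$.

*Third sum.* It equals $\operatorname{Re}\operatorname{Tr}Y\Theta$. For $\beta=1$ the sum produces $(Y+Y^T)/2$ in place of $Y$, but $\Theta$ is then symmetric and the trace is the same. By (16) and (18),

$$\sum_\alpha y_\alpha\partial_\alpha\mathcal F=n\operatorname{Re}\operatorname{Tr}(-\mathrm iB\Phi S_0)+O(n\|S_\ell\|_1).$$

On the event (12) we have $\|S_\ell\|_1\le\sqrt n\,\|S_\ell\|_2\le C\psi n$.

Inserting the three evaluations in (19), we obtain

$$\big\langle n\operatorname{Re}\operatorname{Tr}(-\mathrm iB\Phi S_0)\big\rangle=o(n^2). \tag{21}$$

**Proposition 8.** *For each fixed $a\ge1$, uniformly in $U\in\mathcal U_\beta$,*

$$\mathcal L(aU^\dagger)=\mathcal L(a\mathbb 1)+o(n^2).$$

*Proof.* Write $U=e^{\mathrm iB'}$ with $B'$ Hermitian, and real if $\beta=1$. Shifting some eigenvalues by $2\pi$, we can arrange that $\|B'\|\le2\pi$ and $|\operatorname{Tr}B'|\le\pi$. Put $B=B'-n^{-1}\operatorname{Tr}B'$ and $\Phi_u=ae^{-\mathrm iuB}$. This matrix is symmetric if $\beta=1$.

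The derivative of $\mathcal L_0(\Phi_u)$ in $u$ is the left side of (21) with $\Phi=\Phi_u$. Hence $\mathcal L_0(\Phi_1)=\mathcal L_0(\Phi_0)+o(n^2)$. Finally, $\|\Phi_1-aU^\dagger\|\le a\pi/n$, so replacing $\Phi_1$ by $aU^\dagger$ changes $\mathcal L_0$ by $O(n)$. We conclude with (15). ∎

## Joint large deviation functions

*Proof of Theorem 1.* For $U,U'\in\mathcal U_\beta$ let

$$q_a(U,U')=e^{-an^2d(U,U')^2/2}=e^{-an^2+an\operatorname{Re}\operatorname{Tr}U^\dagger U'}.$$

Write $\mathbb E_U$ for the circular average. The unitary group acts transitively and isometrically on $\mathcal U_\beta$, so $Z_a=\mathbb E_U\,q_a(U,U')$ does not depend on $U'$. By Proposition 8, $\mathbb E\,q_a(U,S)$ is independent of $U$ up to a factor $e^{o(n^2)}$. Averaging over $U$ identifies its value:

$$\mathbb E\,q_a(U,S)=e^{o(n^2)}Z_a\quad\text{uniformly in }U.$$

For every $f$, it follows that

$$\mathbb E\Big[Z_a^{-1}\,\mathbb E_U\big(e^{n^2f(U)}q_a(U,S)\big)\Big]=e^{o(n^2)}\,\mathbb E_U\,e^{n^2f(U)}. \tag{22}$$

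It remains to remove the smoothing. By a volume estimate, $\mathcal U_\beta$ is covered by $(3\sqrt a)^{2n^2}$ operator-norm balls of radius $a^{-1/2}$ centred in it. These balls all have the same measure, so

$$Z_a\ge e^{-n^2/2}(3\sqrt a)^{-2n^2}.$$

Take $a>1$ and $\theta=a^{-1/2}$. For a $\Lambda$-Lipschitz $f$,

$$|f(U)-f(S)|\le\frac{\theta a}{2}\,d(U,S)^2+\frac{\Lambda^2}{2\theta a}.$$

Jensen's inequality gives $Z_{(1-\theta)a}\le Z_a^{1-\theta}$. Therefore

$$Z_a^{-1}\,\mathbb E_U\big(e^{n^2|f(U)-f(S)|}q_a(U,S)\big)\le e^{n^2\Lambda^2/(2\theta a)}Z_a^{-\theta}\le e^{n^2\delta_a},$$

where $\delta_a=a^{-1/2}(\Lambda^2/2+1/2+\log9a)$.

By this bound, and Jensen's inequality for the reverse direction, the square bracket in (22) lies between $e^{n^2(f(S)-\delta_a)}$ and $e^{n^2(f(S)+\delta_a)}$. So the upper limit in (6) is at most $\delta_a$. Letting $a\to\infty$ completes the proof. ∎

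*Proof of Theorem 2.* The probability measures on $[0,1]$ form a compact metric space for the Wasserstein distance $W_1$. By the Hoffman–Wielandt inequality,

$$W_1(\rho,\rho')\le N^{-1/2}\|tt^\dagger-t't'^\dagger\|_2\le2\sqrt2\,d(S,S').$$

Theorem 1 therefore applies to every Lipschitz function of $\rho$.

On a compact metric space, an LDP is equivalent to the corresponding Laplace asymptotics for all Lipschitz functions [19, Sec. 1.2]. The LDP for the density (2) thus passes to our model with the same rate function. The statement about $\Psi$ follows by contraction, and the one about $J$ by Varadhan's lemma. ∎

*Proof of Proposition 3.* Suppose that $M\le bN$. There are at most $M^2$ signs, so every event has probability either $0$ or at least $2^{-b^2N^2}$.

The function $I$ is lower semicontinuous and $I(\delta_0)=\infty$. Hence there is $g>0$ such that $\frac\beta2I>b^2\log2+1$ on $\{\rho:\int\lambda\,d\rho\le g\}$. The open set $\{\rho:\int\lambda\,d\rho<g\}$ contains measures with finite $I$. The LDP would then give $0<\mathbb P(G<g)<2^{-b^2N^2}$ for large $N$, which is impossible. ∎

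## Conclusions

For a sub-Gaussian Wigner Hamiltonian with $1\ll n\ll M$ ideal channels attached to its sites, the circular ensemble describes the scattering matrix down to probabilities of order $e^{-cn^2}$, for every $c$. The Coulomb gas phase diagram of conductance and shot noise is therefore a property of this whole class of Hamiltonians, including discrete ones that have no invariance and no formula like (2).

We have not treated $\beta=4$, heavier tails, or contacts made through arbitrary vectors. The error $o(n^2)$ is also too large to describe the typical fluctuations of $G$ and $P$, which are of order $1/N$.

## Appendix

We use three published tools.

- *Hanson–Wright inequality* [20]. If $x$ has independent centred components with $\mathbb E\,e^{x_i^2/K^2}\le2$, then for every complex matrix $A$
$$\mathbb P(|x^TAx-\mathbb E\,x^TAx|>u)\le4\exp\big[-c\min(u^2/\|A\|_2^2,\,u/\|A\|)\big].$$
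- *Isotropic semicircle law* [21, Thm. 2.2]. We need only the consequence that $\mathbb E\,v^\dagger\operatorname{Im}\mathcal G(E+\mathrm i\eta)v\le C$ for unit vectors $v$ and $M^{-1/10}\le\eta\le1$. It is stated there for diagonal entries of variance $2/(\beta M)$.
- *Tensorization of entropy and Herbst's argument* [22, Chs. 4 and 5].

### One tilted variable

**Lemma 9.** *Let $x$ be centred, with variance $v$ and $\mathbb E\,e^{x^2/K^2}\le2$. Suppose that $|\phi(x)-hx|\le bx^2$ on $\mathbb R$, with $b\le1/(4K^2)$. Let $\langle\cdot\rangle_\phi$ be the average with weight $e^\phi$. Then*

$$\langle|x|^3\rangle_\phi\le C(1+|h|^3),\quad|\langle x\rangle_\phi-vh|\le C(\omega(h)+b),\quad|\langle x^2\rangle_\phi-v|\le C(|h|+h^2+b).$$

*The relative entropy of the weighted law with respect to the original one is at most $C(h^2+b^2)$.*

*Proof.* Jensen's inequality gives $\mathbb Ee^\phi\ge e^{-bv}\ge c$. Since $|hx|\le K^2h^2+x^2/4K^2$, we get $\langle e^{x^2/4K^2}\rangle_\phi\le Ce^{K^2h^2}$. This proves the first bound.

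For $|h|\ge1$ the other bounds follow from the first, because the entropy equals $\langle\phi\rangle_\phi-\log\mathbb Ee^\phi$.

For $|h|\le1$ we have $\mathbb E(1+x^2)\phi^2e^{2|\phi|}\le C(h^2+b^2)$. Expanding the exponential gives

$$\mathbb Ee^\phi=1+O(h^2+b),\quad\mathbb E\,xe^\phi=vh+O(h^2+b),\quad\mathbb E\,x^2e^\phi=v+O(|h|+b).$$

The entropy is at most $\operatorname{Var}(e^\phi)/(\mathbb Ee^\phi)^2\le C\,\mathbb E(e^\phi-1)^2\le C(h^2+b^2)$. ∎

In particular, for a suitable $C$, the *central event* $\{|x|\le C(1+|h|)\}$ has weighted probability at least $1/2$.

### Proof of Lemma 4

Put $\xi=\psi^2M\ell=nL^{1/5}$. Then $\xi/n\to\infty$ and $\xi\ge M^{\nu/5}$.

*Step 1: the trace.* We treat $R$ and $\mathcal G$ together. Let $R=(H-z-\tau WW^\dagger)^{-1}$ with $\tau\in\{0,\sigma\}$ and $\ell\le\eta\le4/\gamma$, and put $m_R=M^{-1}\operatorname{Tr}R$. Let $R^{(i)}$ be the same resolvent with site $i$ deleted, and let $h_i$ be the $i$-th column of $H$ without its diagonal entry. Then

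$$1/R_{ii}=H_{ii}-z-\tau\mathbf 1_{i\le n}-h_i^\dagger R^{(i)}h_i.$$

From $\operatorname{Im}R\ge\eta R^\dagger R$ and $\operatorname{Im}R\ge\eta RR^\dagger$, which also hold for $R^{(i)}$, we get

$$|\operatorname{Tr}R-\operatorname{Tr}R^{(i)}|=\frac{|(R^2)_{ii}|}{|R_{ii}|}\le\frac1\eta,\qquad\|R^{(i)}\|_2^2\le\frac{\operatorname{Im}\operatorname{Tr}R^{(i)}}\eta.$$

Apply the Hanson–Wright inequality conditionally on $H^{(i)}$, and then (11). Outside an event of $\mathbb Q$-probability $Ce^{4an-c\xi}$,

$$1/R_{ii}=-z-\tau\mathbf 1_{i\le n}-m_R+O\big(\psi\sqrt{1+\operatorname{Im}m_R}\big). \tag{23}$$

So it is very likely that (23) holds for all $i$ and all $\eta$ in a grid of mesh $M^{-10}$ containing both endpoints.

Suppose that $|m_R-m(z)|\le\gamma/2$ at a grid point. Then $|z+m_R|\ge1/2$, since $|z+m|=1/|m|\ge1$. By (23), $R_{ii}=-(z+m_R)^{-1}+O(\psi)$, except when $\tau=\sigma$ and $i\le n$. In that case $|R_{ii}|\le1/\gamma$. Averaging over $i$ gives

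$$m_R^2+zm_R+1=O(\psi).$$

The two roots of this quadratic are at distance $|z^2-4|^{1/2}\ge2\gamma$, so $|m_R-m(z)|\le C\psi$.

The supposition holds at $\eta=4/\gamma$. It passes from each grid point to the next because $R$ is $M^2$-Lipschitz in $\eta$. Thus $|m_R-m|\le C\psi$ and $|R_{ii}|\le C$ on the whole range. Since $|m(E+\mathrm i\ell)-\sigma|\le C\ell$, the first bound in (12) follows.

*Step 2: the entries.* The function $\operatorname{Im}R_{ii}$ is positive and harmonic in the upper half-plane, so $\eta\operatorname{Im}R_{ii}$ increases with $\eta$. Hence $\operatorname{Im}R_{ii}\le C\ell/\eta$ for $\eta\le\ell$, which gives the second bound in (13). Moreover,

$$|\partial_\eta R_{ij}|=|(R^2)_{ij}|\le\eta^{-1}(\operatorname{Im}R_{ii}\operatorname{Im}R_{jj})^{1/2}.$$

Integrating downwards from $\eta=1$ gives $|R_{ij}|\le C\log(1/\ell)+C\ell/\eta$. This is at most $CL^5$ for $\eta\ge\eta_0$.

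*Step 3: the lead block.* Take $z=E+\mathrm i\ell$. Split $H$ into the $n\times n$ block $H_{11}$, the complementary block $H'$, and the off-diagonal block $X$. Put $\mathcal G'=(H'-z)^{-1}$ and $m'=M^{-1}\operatorname{Tr}\mathcal G'$. Deleting $n$ sites changes the normalized trace by at most $n/(M\ell)=1/L$. By Step 1, it is very likely that $m'=\sigma+O(\psi)$.

Let $\varrho=W^\dagger R_\ell W$, so that $\|\varrho\|\le1/\gamma$. The Schur complement formula and $\sigma+\bar\sigma=-E$ give

$$S_\ell=(\mathcal E+\zeta)\varrho,\qquad\mathcal E=H_{11}-X^\dagger\mathcal G'X+m',\qquad\zeta=\sigma-m'-\mathrm i\ell=O(\psi).$$

Let $\mathcal T$ be the set of $n\times n$ matrices with $\|T\|\le1$ and $\|T\|_2\le\psi\sqrt n$. Fix $T\in\mathcal T$ and condition on $H'$, assuming $|m'|\le2$.

Then $\operatorname{Tr}TX^\dagger\mathcal G'X$ is a quadratic form in the $x_\alpha$ with mean $m'\operatorname{Tr}T$. Its matrix has operator norm at most $C/(M\ell)$ and squared Hilbert–Schmidt norm at most $C\psi^2n/(M\ell)$. The linear form $\operatorname{Tr}TH_{11}$ is sub-Gaussian with variance parameter $C\psi^2n/M$. Hence $|\operatorname{Tr}T\mathcal E|>\psi^2n$ has probability at most $Ce^{-cn\xi}$.

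The set $\mathcal T$ is the unit ball of a norm in real dimension $2n^2$, so it has a $\frac12$-net of size $5^{2n^2}$. By (10), it is very likely that $\sup_{\mathcal T}|\operatorname{Tr}T\mathcal E|\le2\psi^2n$.

Suppose that $u=\|S_\ell\|_2/(\psi\sqrt n)\ge1$. Then $T=\gamma\varrho S_\ell^\dagger/u$ lies in $\mathcal T$, and

$$u^2\psi^2n=\operatorname{Tr}S_\ell S_\ell^\dagger=\frac u\gamma\operatorname{Tr}(\mathcal E+\zeta)T\le Cu\psi^2n.$$

Thus $u\le C$, which is the second bound in (12). ∎

### Proof of Lemma 5

We give the proof for $H$; it applies equally to each $H^{(i)}$. Put $r=\lfloor n\sqrt\varepsilon\rfloor+1$ and $\mathcal G=\mathcal G(E+\mathrm i\Delta)$. For a fixed orthogonal projector $Q$ of rank at most $r$, let $f=\operatorname{Im}\operatorname{Tr}Q\mathcal G$.

*Step 1: the mean.* Adjusting the diagonal, and the normalization in the case of $H^{(i)}$, brings the matrix into the setting of [21]. Outside an event of probability $O(M^{-D})$, this changes it by at most $M^{-1/3}$ in norm. As $\Delta\ge M^{-1/20}$, the resolvent changes by $o(1)$. Hence $\mathbb Ef\le Cr$.

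*Step 2: concentration.* We claim that

$$\mathbb P(f>\mathbb Ef+r)\le e^{-crM\Delta^6}. \tag{24}$$

Put $\Gamma=\mathcal GQ\mathcal G$, so that $\partial_\alpha f=-\kappa\operatorname{Im}\operatorname{Tr}\mathsf e_\alpha\Gamma$. Let $\Gamma_\alpha$ be the principal submatrix of $\Gamma$ on the one or two indices that carry $\mathsf e_\alpha$. Since $\|\Gamma\|_2^2\le r\Delta^{-4}$,

$$\sum_\alpha\Big[(\partial_\alpha f)^2+\kappa^4\Delta^{-2}\|\Gamma_\alpha\|_2^2\Big]\le\frac{Cr}{M\Delta^6}. \tag{25}$$

Fix $0<\theta\le M\Delta^6$ and freeze all variables except $x=x_\alpha$. The resolvent expansion to second order shows that $\phi(x)=\theta[f(x)-f(0)]$ satisfies the hypothesis of Lemma 9, with

$$h=\theta\,\partial_\alpha f(0),\qquad b=\theta\kappa^2\Delta^{-1}\|\Gamma_\alpha(0)\|_2\le C\Delta^3.$$

We also have $\kappa|h|/\Delta\le b$. So on the central event, $\delta=\kappa|x|/\Delta=o(1)$. The identity

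$$\Gamma(x)=(1-\kappa x\,\mathcal G(x)\mathsf e_\alpha)\,\Gamma(0)\,(1-\kappa x\,\mathsf e_\alpha\mathcal G(x))$$

then gives $\|\Gamma_\alpha(x)-\Gamma_\alpha(0)\|_2\le3\delta\|\Gamma_\alpha(0)\|_2$.

Consequently, on the central event, $\|\Gamma_\alpha(0)\|_2\le2\|\Gamma_\alpha(x)\|_2$ and $|\theta\partial_\alpha f(x)-h|\le3b|x|\le Cb(1+|h|)$. On that event $h^2+b^2$ is therefore at most $C\theta^2$ times the $\alpha$-th term of (25).

By Lemma 9, the entropy in the variable $x_\alpha$ is at most $C\theta^2$ times the weighted average of that term. Tensorization and (25) yield

$$\operatorname{Ent}(e^{\theta f})\le\frac{C\theta^2r}{M\Delta^6}\,\mathbb Ee^{\theta f}.$$

Herbst's argument gives $\log\mathbb Ee^{\theta(f-\mathbb Ef)}\le C\theta^2r/(M\Delta^6)$. Taking $\theta$ to be a small multiple of $M\Delta^6$ proves (24).

*Step 3: a union bound.* For each set of $k$ coordinates, choose a $\frac12$-net of the unit vectors supported on it. For $\beta=1$ we work with real vectors; the complexification of a real spread subspace is spread. The union $\mathcal Y$ of these nets satisfies

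$$\log|\mathcal Y|\le CM\sqrt\varepsilon\log(1/\varepsilon)=o(M\Delta^6).$$

Also $rM\Delta^6\ge\max(n^2\varepsilon^{-1/5},M^{7/10})$. By (24) and (10), it is very likely that $f\le C_2r$ simultaneously for all projectors $Q$ onto spans of $r$ vectors of $\mathcal Y$.

Let $\Pi$ be the spectral projector for $[E-\Delta,E+\Delta]$. Since $\Pi\le2\Delta\operatorname{Im}\mathcal G$, we have $\operatorname{Tr}Q\Pi\le2C_2\Delta r$ for all such $Q$.

Take $C_1=8C_2$. Choose orthonormal vectors $v_1,v_2,\dots$ in the range of $\Pi$, each violating the spread inequality, for as long as this is possible. For each $v_j$ there is $u_j\in\mathcal Y$ with $|u_j^\dagger v_j|^2>C_1\Delta/4$.

If $r$ vectors could be chosen, the projector $Q$ onto the span of $u_1,\dots,u_r$ would satisfy $\operatorname{Tr}Q\Pi\ge\sum_j|Qv_j|^2>2C_2\Delta r$, a contradiction. So at most $r-1\le n\sqrt\varepsilon$ vectors are chosen, and their orthogonal complement in the range of $\Pi$ is spread. ∎

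### Proof of Lemma 6

Let $\mathcal N$ be the number of eigenvalues of $H$ in $\mathcal I=[E-\eta_1,E+\eta_1]$.

*Step 1: reduction to $\mathcal N$.* Let $E_\mu$ and $u_\mu$ be the eigenvalues and eigenvectors of $H$. On matrices with $\operatorname{Im}\mathcal K\ge0$, the map $\mathcal C$ in (9) is $(2/\gamma)$-Lipschitz for the trace norm and does not increase the rank of a difference. Removing from $\mathcal G$ the eigenvalues in $\mathcal I$ therefore changes $S(z)$ by at most $2\mathcal N$ in trace norm. It follows that

$$\|S-S_0\|_1\le4\mathcal N+\frac2\gamma\sum_{E_\mu\notin\mathcal I}\frac{\eta_0|W^\dagger u_\mu|^2}{(E_\mu-E)^2}\le4\mathcal N+\frac{4\eta_0}{\gamma\eta_1}\sum_{i\le n}\operatorname{Im}\mathcal G_{ii}(E+\mathrm i\eta_1).$$

On the event (13), the last term is $O(n/L)$. Since always $\|S-S_0\|_1\le2n$, it suffices to prove that $\mathbb Q(\mathcal N\ge3j)\to0$, where $j=\lceil\delta n\rceil$ and $\delta\in(0,1)$ is fixed.

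*Step 2: a small-ball bound.* Let $A_i$ be the event that the spectral subspace of $H^{(i)}$ for $\mathcal I$ contains a spread subspace of dimension $j$. It depends only on $H^{(i)}$. On the event of Lemma 5, interlacing shows that $\mathcal N\ge3j$ implies every $A_i$.

Condition on $H^{(i)}$ in $A_i$. Regard such a subspace as a real space of dimension $\beta j$, with orthogonal projector $\mathsf p$. Regard $x=\sqrt{\beta M}\,h_i$ as a real vector with independent components of variance one. Their characteristic functions satisfy $|\chi_l(u)|\le e^{-u^2/4}$ for $|u|\le u_0(K)$. If $\zeta$ is a standard Gaussian vector in the subspace, then

$$\mathbb E\,e^{-L|\mathsf px|^2/2}=\mathbb E_\zeta\prod_l\chi_l(\sqrt L\,\zeta_l).$$

Suppose that $L|\zeta|^2\le u_0^2k$. Then at most $k$ coordinates have $\sqrt L|\zeta_l|>u_0$. As the subspace is spread, they carry at most half of $|\zeta|^2$. The product then has modulus at most $e^{-L|\zeta|^2/8}$, whose Gaussian average is at most $(4/L)^{j/2}$.

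The opposite event has probability at most $2^je^{-u_0^2k/4L}\le L^{-j}$, since $k/L\ge nL$. Markov's inequality and (11) now give, on $A_i$,

$$\mathbb Q\big(|\mathsf px|^2\le j/L\ \big|\ H^{(i)}\big)\le e^{4an}(C/L)^{j/2}\le L^{-j/4}.$$

*Step 3: counting.* Evaluate the resolvents at $E+\mathrm i\eta_1$. If $|\mathsf px|^2>j/L$, then

$$|\mathcal G_{ii}|^{-1}\ge\operatorname{Im}h_i^\dagger\mathcal G^{(i)}h_i\ge\frac{|\mathsf px|^2}{2\beta M\eta_1}\ge\frac\delta4.$$

Otherwise we use $\operatorname{Im}\mathcal G_{ii}\le CL^2$ from (13). Since $\mathcal N\le2\eta_1\sum_i\operatorname{Im}\mathcal G_{ii}$, we obtain

$$3j\,\mathbb Q(\mathcal N\ge3j)\le\frac{2n}L\Big(\frac4\delta+CL^{2-j/4}\Big)+o(1)=o(n).\qquad∎$$

### Proof of Lemma 7

We write $X\prec X'$ if $|X|\le CL^{C_0}X'$, where $C_0$ is an absolute exponent that does not depend on $\nu$.

The quantities $y_\alpha$, $\partial_\alpha y_\alpha$, $\partial_\alpha\mathcal F$ and the moments of $x_\alpha$ under $\mathbb Q$ are bounded by powers of $M$. Complements of very likely events therefore contribute $o(1)$ to (19), and we discard them.

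*Step 1: dependence on one entry.* Fix $\alpha$, and write $x=x_\alpha$, $y=y_\alpha$, with a prime for $\partial_\alpha$. Put $x_*=\sqrt M\,L^{-6}$, so that $x_*^2\ge nL$. By (11), the conditional probability of $|x|>x_*$ given the other variables is at most $e^{-cnL}$.

Since $\kappa x_*L^5\to0$, the resolvent identity shows that if the first bound in (13) holds for one value $|x|\le x_*$, then it holds with a doubled constant for all of them. The latter event does not depend on $x$ and is very likely. We freeze the other variables in this event.

For $|x|\le x_*$, the bounds (8) give $Y_{ij}\prec\varepsilon^2$ and $\Theta_{ij}\prec n$. Each derivative inserts a factor $\kappa\mathsf e_\alpha$ and a resolvent, whose entries are $\prec1$. Hence

$$y\prec\varepsilon^2\sqrt M,\quad y'\prec\varepsilon^2,\quad y''\prec\frac{\varepsilon^2}{\sqrt M},\quad\mathcal F'\prec\varepsilon\sqrt M,\quad\mathcal F''\prec\varepsilon. \tag{26}$$

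Put $h=\mathcal F'(0)$. Then $\mathcal F(x)-\mathcal F(0)-hx\prec\varepsilon x^2$ for *all* real $x$. For $|x|\le x_*$ this is Taylor's formula. For $|x|>x_*$ it follows from $|\mathcal F(x)-\mathcal F(0)|\le4an$ and $h\prec\varepsilon\sqrt M$. So Lemma 9 applies to the conditional law of $x$, with $b\prec\varepsilon$.

*Step 2: the error for one entry.* For $|x|\le x_*$, (26) gives

$$xy-y'-y\mathcal F'=y(0)(x-h)+y'(0)(x^2-1)+\mathcal R,$$
$$\mathcal R\prec\frac{\varepsilon^2(|x|+|x|^3)}{\sqrt M}+\varepsilon|y(0)|\,|x|+\varepsilon^2|x|\,(|h|+\varepsilon|x|).$$

Let $D_\alpha$ be the conditional average of the left side. For off-diagonal $\alpha$ we apply Lemma 9 with $v=1$. Using $M^{-1/2}\le\sqrt\varepsilon$, $h/\sqrt M\prec\varepsilon$ and $|h|\le\sqrt\varepsilon+h^2/\sqrt\varepsilon$, we find

$$D_\alpha\prec|y(0)|\,(\omega(h)+\varepsilon)+\varepsilon^{3/2}(\varepsilon+h^2). \tag{27}$$

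For diagonal $\alpha$ the variance need not be one, which adds $|y(0)h|+|y'(0)|\prec\varepsilon^3M+\varepsilon^2$. The $M$ diagonal terms together thus add an amount $\prec n^2\varepsilon$.

The central event is contained in $\{|x|\le x_*\}$. On it, (26) gives $\mathcal F'-h\prec\varepsilon(1+|h|)$ and $y-y(0)\prec\varepsilon^2(1+|h|)$. Since $(1+|h|)\,\omega(h)\le2h^2$, we may replace $y(0)$ and $h$ in (27) by $y(x)$ and $\mathcal F'(x)$ on this event. It has conditional probability at least $1/2$. Summing over $\alpha$, the left side of (19) is therefore

$$\prec n^2\varepsilon+\Big\langle\sum_\alpha|y_\alpha|\big(\omega(\partial_\alpha\mathcal F)+\varepsilon\big)+\varepsilon^{3/2}\sum_\alpha\big(\varepsilon+(\partial_\alpha\mathcal F)^2\big)\Big\rangle, \tag{28}$$

up to the discarded $o(1)$.

*Step 3: summation.* There are at most $M^2$ indices $\alpha$. The matrices $Y$ and $\Theta$ have rank at most $n$, and (8) gives $\|Y\|\prec\varepsilon$ and $\|\Theta\|\prec M$. Hence

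$$\sum_\alpha y_\alpha^2\prec n^2\varepsilon,\qquad\sum_\alpha(\partial_\alpha\mathcal F)^2\prec nM. \tag{29}$$

By the Cauchy–Schwarz inequality, all terms of (28) except the one containing $\omega$ are $\prec n^2\sqrt\varepsilon$. For that term we show that, on the events of Lemmas 4 and 5,

$$\sum_\alpha\omega(\partial_\alpha\mathcal F)^2\le C\sum_{i,j}\omega(\kappa\Theta_{ij})^2\prec nM\Delta. \tag{30}$$

Let $\Pi$ be the spectral projector of $H$ for $[E-\Delta,E+\Delta]$, and let $\Pi'$ project onto the spread subspace of Lemma 5. Write

$$\Theta=\Pi'\Theta+(\Pi-\Pi')\Theta+(1-\Pi)\Theta.$$

Since $\omega(u+u')\le C(\omega(u)+\omega(u'))$ and $\omega(u)\le|u|$, we can treat the three pieces separately.

- Each column $v$ of $\kappa\Pi'\Theta$ lies in the spread subspace, and $|v|^2\prec n$ by (8) and (13). By (14), the $M$ columns contribute $\prec M(n\Delta+n^2/k)\le2nM\Delta$.
- The second piece has rank at most $n\sqrt\varepsilon$, so $\kappa^2\|(\Pi-\Pi')\Theta\|_2^2\prec nM\sqrt\varepsilon$.
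- The matrix $(H-E-\mathrm i\eta_0)R_0V=V+\sigma WW^\dagger R_0V$ has bounded norm, so $\|(1-\Pi)R_0V\|\le C/\Delta$. Hence $\kappa^2\|(1-\Pi)\Theta\|_2^2\prec nM\varepsilon/\Delta^2$.

Both $\sqrt\varepsilon$ and $\varepsilon/\Delta^2$ are at most $\Delta$, which proves (30). By (29) and the Cauchy–Schwarz inequality,

$$\sum_\alpha|y_\alpha|\,\omega(\partial_\alpha\mathcal F)\prec n\sqrt\varepsilon\,\sqrt{nM\Delta}=n^2\varepsilon^{1/40}.$$

The left side of (19) is thus $O(n^2\varepsilon^{1/40-C_0\nu})+o(1)$ for an absolute $C_0$, which we may take to be at least $1$ and larger than every exponent used above. Choosing $\nu=1/(80C_0)$ makes this $o(n^2)$, and meets all the earlier smallness conditions on $\nu$. ∎
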